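# A Signed Thinning Bootstrap with Finite-Sample Coverage for Inhomogeneous Spatial Point Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for covariate effects in dependent spatial point patterns usually rest on mixing conditions and large-sample approximations. We construct intervals whose coverage is at least the nominal level on every window. We assume a log-linear intensity with bounded covariates and slopes in a known box, and a pattern that is an independent thinning of a stationary process. That process is otherwise arbitrary. The construction combines random shifts with a formal thinning whose retention probabilities may exceed one.

On growing convex windows, under nondegeneracy, a variance bound and a central limit theorem, the endpoints agree to first order with those of the Wald interval that uses the true variance. This requires the weighted and centered covariates to be asymptotically orthogonal to all sinusoids, a condition that we show is necessary. When it fails, a stratified version has the shortest limiting length possible at Poisson processes, along a subsequence and provided the stratified information is nondegenerate. We also show that reweighted stationarity of any finite order permits no informative finite-sample inference.

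KEY WORDS: Exact Inference, Inhomogeneous Spatial Point Process, Random Shift, Thinning.

## 1 Introduction

A basic question about a mapped point pattern is whether, and how strongly, its density responds to measured covariates. An ecologist may ask, for instance, whether a tree species prefers steep ground. Let $N$ be the point process, observed in a window $D$, and suppose that its first-order intensity function (FOIF) is

$$\lambda(s)=\exp\{\mu+\beta'z(s)\}. \tag{1}$$

The slopes $\beta$ are commonly estimated by maximizing the Poisson likelihood, whether or not $N$ is Poisson (Schoenberg, 2005; Waagepetersen, 2007). The precision of the estimate $\hat\beta$ depends on the clustering of $N$, about which little is usually known.

Guan and Loh (2007) showed how to assess this precision without a model for the clustering. They proved asymptotic normality under a mixing condition, thinned the pattern to constant intensity, and block bootstrapped the thinned pattern. Later work gave faster and more general variance estimators (Guan, 2009; Biscio and Waagepetersen, 2019), more efficient estimating functions (Guan *et al.*, 2015) and semiparametric intensity models (Lin *et al.*, 2024). The resulting intervals are all asymptotic and require weak dependence. Their error can be substantial: in the log Gaussian Cox simulations of Guan and Loh, nominal 95% intervals had coverage between 49% and 93%.

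In this article we ask whether coverage can be guaranteed whatever the dependence, and at what cost in length. Throughout, the covariates are bounded and $\beta$ lies in a known box. The answer has four parts.

1. Second-order reweighted stationarity is not enough, and neither is its analogue of any finite order (Theorem 1).
2. It is enough that $N$ be an independent thinning of a stationary process. We give an explicit interval for one slope, with the others as nuisance parameters, that is valid on every window without mixing, ergodicity or moment conditions (Theorem 2).
3. The guarantee can be asymptotically free. In nondegenerate problems with weak dependence, the interval agrees to first order with the Wald interval based on the true variance, provided the covariates have no trend or periodic component in the sense of (11) below (Theorem 3).
4. That proviso is necessary (Corollary 1). For general covariates we determine the shortest limiting length at Poisson processes, along a subsequence and subject to nondegeneracy (Theorems 4 and 5).

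The closest earlier methods are random shift tests (Lotwick and Silverman, 1982; Mrkvička *et al.*, 2021). Harris (2020) proved finite-sample validity of a conservative shift test of independence when one of two time series is stationary. Dvořák and Mrkvička (2022) proposed shift tests for point patterns with nuisance covariates and studied their level by simulation. Wi *et al.* (2026) proved asymptotic exactness of a shift test for mixing random fields. A confidence interval requires tests of values $\beta\neq0$, under which $N$ is not stationary. Thinning restores stationarity, but it removed 60–70% of the points in the simulations of Guan and Loh. Our main task is to keep the guarantee without removing these points.

Several ingredients are borrowed. The exchangeable shifts follow Besag and Clifford (1989), and nuisance parameters are handled as in Berger and Boos (1994). Products of inverse intensity weights appear in van Lieshout (2011), and extrapolation beyond the observed sampling rate goes back to Good and Toulmin (1956). Theorem 1 is in the spirit of Bahadur and Savage (1956). Theorem 5 uses the energy increment argument of additive combinatorics (e.g. Green, 2005).

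Section 2 gives the model and the negative result, and Section 3 the procedure. Section 4 treats optimality and Section 5 gives examples.

## 2 Notation and a Preliminary Negative Result

Let $D\subset\mathbb R^2$ be compact with area $|D|>0$, and write $\langle g\rangle=|D|^{-1}\int_Dg$. The covariate $z:\mathbb R^2\to\mathbb R^d$ is bounded, measurable and nonrandom, and is needed only on $D$. The slopes lie in a compact box $\Theta$ with nonempty interior, and the intercept is unrestricted. We write $\|\cdot\|$ for the maximum norm and $e_1$ for the first unit vector. Put

$$p_b(s)=\exp\{b'z(s)\}\Big/\sup_{x\in D}\exp\{b'z(x)\}.$$

We say that $N\in\mathcal M(b)$ if, on $D$, it arises from some stationary point process $Y$ by retaining each event $x$ independently with probability $p_b(x)$. Smaller constant multiples of $p_b$ are covered, since the constant can be absorbed by thinning $Y$. The class contains every Cox process with random intensity $e^{b'z(s)}\Lambda(s)$ and stationary $\Lambda$. In particular it contains the usual log Gaussian Cox process (LGCP) and inhomogeneous Neyman–Scott process (INSP).

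Fix $\alpha\in(0,1)$ and put $\zeta=\Phi^{-1}(1-\alpha/2)$. A possibly randomized interval $I$ is called *exact* if

$$P(\beta_1\in I)\ge1-\alpha\quad\text{for all }\beta\in\Theta\text{ and all }N\in\mathcal M(\beta). \tag{2}$$

One might hope to assume less. Call $N$ *reweighted stationary to order $k$* if its joint intensities $\lambda_j$ make $\lambda_j(s_1,\dots,s_j)/\{\lambda(s_1)\cdots\lambda(s_j)\}$ translation invariant for $j\le k$. Guan and Loh assume this for $k=2$.

**Theorem 1.** *Let $k\ge2$, $b\in\Theta$ and $\eta>0$, and let $N'$ be any Poisson process on $D$ with bounded intensity. There is a Cox process, with bounded random intensity and finite dependence range, that has FOIF proportional to $e^{b'z}$, is reweighted stationary to order $k$, and has a law on $D$ within total variation distance $\eta$ of that of $N'$.*

*Proof.* See Appendix A. □

Thus a confidence set that is valid for all such processes must, when applied to Poisson data, contain every given $b\in\Theta$ with probability at least $1-\alpha$. This holds however large $D$ is.

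For use in Section 4 we allow $D$ to be partitioned into finitely many Borel strata. The default is a single stratum. For $E\subset D$ and $s\in E$, let $\bar z_b^E(s)$ be the mean of $z$, with weight $e^{b'z}$, over the part of $E$ in the same stratum as $s$. Parts of area zero are ignored. Put

$$A_b^E=\frac1{|D|}\int_Ee^{b'z}(z-\bar z_b^E)(z-\bar z_b^E)'.$$

Let $\hat\beta$ maximize over $\Theta$ the Poisson log likelihood with one intercept per stratum profiled out. This criterion is concave, with gradient $\sum_{x\in N\cap D}\{z(x)-\bar z_b^D(x)\}$. With a single stratum, $\hat\beta$ is the estimator studied by Guan and Loh.

## 3 Signed Thinning Bootstrap

### 3.1 The Proposed Method

Choose $M>0$ and an integer $B\ge1$. Draw $u_0,\dots,u_B$ independently and uniformly from $[0,M]^2$, and put $t_j=u_j-u_0$. Let $W=\{s:s+[-M,M]^2\subset D\}$, so that $W+t_j\subset D$ for all $j$.

**Lemma 1.** *If $Y$ is stationary and independent of the $u_j$, then the patterns $Y_j=(Y-t_j)\cap W$, $j=0,\dots,B$, are exchangeable.*

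*Proof.* By stationarity, $Y'=Y+u_0$ is independent of $(u_0,\dots,u_B)$. Given $Y'$, the patterns $Y-t_j=Y'-u_j$ are independent and identically distributed. □

The lemma already gives a valid test of $\beta=b$: thin $N$ to constant intensity and rank any statistic among its shifted values. To use all the events in $W$, we proceed differently. Define

$$F_b=|D|^{-1/2}(z-\bar z_b^W)1_W,\qquad f_b=e_1'(A_b^W)^{-1}F_b,\qquad U(b)=\sum_{x\in N}f_b(x).$$

If $A_b^W$ is singular, which does not depend on $b$, we report the whole range of $\beta_1$. Let

$$r_j(x)=p_b(x-t_j)/p_b(x),\qquad x\in W+t_j,$$

and $r_j(x)=0$ elsewhere.

Suppose that $\beta=b$, and condition on $Y$ and the shifts. Let $G_j$ be the law that $U(b)$ would have if $Y-t_j$ were thinned in place of $Y$. By Lemma 1, the average $G$ of $G_0,\dots,G_B$ is a valid reference distribution for $U(b)$. It depends on the unobserved $Y$, but the characteristic function of $G_j$ has the conditionally unbiased estimator

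$$\hat\chi_j(\omega)=\prod_{x\in N}\Big[1+r_j(x)\big\{e^{i\omega f_b(x-t_j)}-1\big\}\Big]. \tag{3}$$

If all $r_j(x)\le1$, this is the characteristic function of a sum over a thinning of $N$. In general some $r_j(x)$ exceed one, and (3) is the transform of a signed measure. A single $\hat\chi_j$ is noisy, but the average $\hat\chi$ of $\hat\chi_0,\dots,\hat\chi_B$ can be accurate. For a cutoff $T>0$ we invert it by

$$\hat H_b(u)=\frac12-\frac1\pi\int_0^T\Big(1-\frac\omega T\Big)\operatorname{Im}\{e^{-i\omega u}\hat\chi(\omega)\}\frac{d\omega}\omega. \tag{4}$$

The error of (4) can be bounded from the data. Choose $0<\delta<\alpha/5$. Let $R$ be the supremum of $1/p_b(s)$, and $\varepsilon$ that of $\max\{\|F_b(s)\|,|f_b(s)|\}$, over $b\in\Theta$ and $s\in D$. Put

$$\ell=\log\{2d(B+1)^2/\delta\},\qquad\hat\nu=2RN(D)+8R\ell,$$

$$\hat c_{jk}=\sum_{x\in N}\{1-p_b(x)\}r_j(x)r_k(x)f_b(x-t_j)f_b(x-t_k),$$

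$$\hat a_{jk}=|\hat c_{jk}|+R^2\varepsilon^2(\hat\nu\ell)^{1/2}+6RT\varepsilon^3\hat\nu,\qquad\hat v(b)=\frac1{(B+1)^2}\sum_{j,k=0}^B\big(e^{T^2\hat a_{jk}}-1\big).$$

Each $b\in\Theta$ is submitted to two tests, using the same shifts for all $b$.

*Screening.* Let $S_j(b)=\sum_{x\in N}r_j(x)F_b(x-t_j)$. The value $b$ passes if

$$\#\Big\{0\le j\le B:\ \|S_j(b)\|\ge\|S_0(b)\|-2R\varepsilon(\hat\nu\ell)^{1/2}\Big\}\ge\delta(B+1). \tag{5}$$

*Calibration.* The value $b$ passes if $4RT\varepsilon>1$, or if $\hat P(b)\ge\alpha$, where

$$\hat P(b)=2\min\Big\{\hat H_b\big(U(b)+T^{-1/2}\big),\ 1-\hat H_b\big(U(b)-T^{-1/2}\big)\Big\}+2T^{-1/2}+\{\hat v(b)/\delta\}^{1/2}+5\delta. \tag{6}$$

The values passing both tests form a compact set, since everything is continuous in $b$. The proposed interval $\hat I$ is the convex hull of their first coordinates.

### 3.2 Coverage, Length and Practical Issues

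**Theorem 2.** *For every $D$, $z$ and partition as in Section 2, and all nonrandom choices of $M$, $B$, $T$ and $\delta<\alpha/5$, the interval $\hat I$ satisfies (2).*

*Proof.* See Appendix B. □

To study length, we let the window grow. The covariate and the partition may depend on $n$. We assume that

$$D_n=nD_1\text{ with }D_1\text{ compact, convex and containing }0\text{ in its interior},\qquad\sup_{n,s}\|z(s)\|<\infty, \tag{7}$$

$$\text{the eigenvalues of }A_b^{D_n}\text{ are bounded away from zero for large }n. \tag{8}$$

If (8) holds for one $b$, it holds uniformly on $\Theta$, because the weights $e^{b'z}$ are comparable.

Write $N(g)=\sum_{x\in N\cap D_n}g(x)$. Our weak dependence conditions are

$$\operatorname{Var}N(g)\le C\int_{D_n}g^2\quad\text{for all }n\text{ and all bounded }g, \tag{9}$$

$$Ee^{i\{N(g_n)-EN(g_n)\}}-e^{-\operatorname{Var}N(g_n)/2}\to0\quad\text{whenever }\sup_s|g_n(s)|=O(1/n). \tag{10}$$

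The condition on the covariate is

$$\kappa_n:=\sup_{b\in\Theta}\ \sup_{\xi\in\mathbb R^2}\Big\|\frac1{|D_n|}\int_{D_n}e^{b'z(s)}\{z(s)-\bar z_b^{D_n}(s)\}e^{i\xi's}\,ds\Big\|\to0. \tag{11}$$

Frequencies of order $1/n$ are included, so (11) excludes trends as well as periodicities. Note that $\kappa_n$ is computed from the covariate map alone. Put $\gamma_n=\max(\kappa_n,1/n)^{1/2}$ and choose

$$M=n\gamma_n,\quad B=\lceil1/\gamma_n\rceil,\quad\delta\to0,\quad T\to\infty,\quad\log(1/\delta)+T^2=o\{\log(1/\gamma_n)\}. \tag{12}$$

Finally, let

$$\tau_n^2=e^{-2\mu}|D_n|^{-1}\operatorname{Var}N\big\{e_1'(A_\beta^{D_n})^{-1}(z-\bar z_\beta^{D_n})\big\}.$$

This is the asymptotic variance of $|D_n|^{1/2}\hat\beta_1$. With a single stratum it is the corresponding entry of the sandwich matrix in Theorem 1 of Guan and Loh.

**Theorem 3.** *For each $n$, let $N\in\mathcal M(\beta)$ on $D_n$ have FOIF (1), with $\mu$ fixed and $\beta$ fixed in the interior of $\Theta$. Assume (7)–(12) and $\liminf\tau_n>0$. Then $\hat I$ is nonempty with probability tending to one, and its endpoints are*

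$$\hat\beta_1\pm\zeta\tau_n|D_n|^{-1/2}+o_p(|D_n|^{-1/2}).$$

*Proof.* See Appendix C. □

Weak dependence thus enters only the statement about length. If it fails, the interval may be long but remains valid.

Theorem 2 holds for any bounded nonrandom weights $f_b$ supported on $W$ and continuous in $b$. Steps 1–5 of Appendix C use $f_b$ only through properties (i)–(iv) listed there and a positive lower bound on the variance of $U(\beta)$. Other estimating functions with these properties therefore also give exact intervals that match their own Wald intervals.

The corrections in (6) are crude and vanish very slowly. We expect $\hat I$ to be much wider than the Wald interval at realistic sample sizes, and we have not studied it numerically. Theorem 3 shows what is attainable in the limit. The rank test described after Lemma 1 needs no corrections and is the simpler valid choice for testing a specified $\beta$ in a small sample.

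## 4 The Shortest Exact Interval

Call a sequence of functions $g_n$ on $D_n$ *structured* if for each $\eta>0$ there is a $K$ such that, for all large $n$, $\langle(g_n-h_n)^2\rangle<\eta$ for some

$$h_n(s)=\sum_{k=1}^K\{a_k\cos(\xi_k's)+b_k\sin(\xi_k's)\},\qquad|a_k|,|b_k|\le K.$$

The frequencies are arbitrary, and they and the coefficients may depend on $n$. We say that intervals $I_n$ have *limiting length at most $c$* if $P(|D_n|^{1/2}\operatorname{length}(I_n)\le c)\to1$.

The next theorem says that, by this criterion, exact intervals can draw no information from the structured part of a covariate.

**Theorem 4.** *Assume (7). Suppose that exact intervals have limiting length at most $c<\infty$ under the Poisson process with FOIF (1), where $\beta$ is interior to $\Theta$. Then*

$$c^2\liminf_n\big\langle\lambda\,(a_n'z-g_n)^2\big\rangle\ge4\zeta^2$$

*for every structured sequence $g_n$ and all bounded $a_n\in\mathbb R^d$ with first coordinate one.*

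**Corollary 1.** *Assume (7) and (8), with a single stratum. Then (11) holds if and only if, for each coordinate of $\beta$, there are exact intervals of length $\{2\zeta\tau_n+o_p(1)\}|D_n|^{-1/2}$ under every Poisson process with FOIF (1) and interior $\beta$. Here $\tau_n$ refers to the coordinate in question.*

*Proofs.* See Appendix D. □

When (11) fails for a single stratum, suitable strata remove the structured part and nothing more.

**Theorem 5.** *Assume (7). There are a subsequence and partitions, depending only on the covariates, windows and $\Theta$, for which (11) holds and the coordinates of $\bar z_b^{D_n}$ are structured for every $b\in\Theta$.*

*Suppose that (8) also holds for these partitions, and consider any Poisson process with FOIF (1) and interior $\beta$. Along the subsequence, no exact intervals have limiting length at most $c$ for any $c<2\zeta\limsup\tau_n$. The interval $\hat I$, tuned by (12), has limiting length at most $c$ for every $c>2\zeta\limsup\tau_n$.*

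*Proof.* See Appendix E. □

## 5 Examples

### 5.1 Log Gaussian Cox and Neyman–Scott Processes

Let $Q_k$ be the $k$th factorial cumulant density of $N$. Suppose that $\sup_{s_1}\int|Q_k|\,ds_2\cdots ds_k$ is bounded in $n$ for each $k\ge2$. The case $k=2$ gives (9). For $k\ge3$ the $k$th cumulant of $N(g_n)$ is $O(n^{2-k})$, which gives (10).

For an LGCP with integrable covariance function $c(\cdot)$, the ratio $Q_k/\prod_i\lambda(s_i)$ is a sum, over connected graphs on $k$ vertices, of products of $e^{c(s_i-s_j)}-1$ over the edges. Bounding each product by a constant times the product over a spanning tree verifies the condition. For an INSP with dispersal density $h$, the same ratio is proportional to $\int\prod_ih(s_i-y)\,dy$, and the condition is immediate. For any Cox process, $\tau_n$ is at least its Poisson value, so it is bounded away from zero.

### 5.2 Covariates

Let $z$ be a realization of a bounded, stationary, weakly mixing random field. Then (11) holds almost surely with a single stratum.

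To see this, let $g$ be a coordinate of $e^{b'z}(z-m_b)$, where $m_b=E(ze^{b'z})/Ee^{b'z}$. Averaging over translations in $[0,L]^2$ and applying the Cauchy–Schwarz inequality (van der Corput's argument) gives

$$\sup_\xi|\langle ge^{i\xi's}\rangle|^2\le L^{-4}\iint_{[0,L]^2\times[0,L]^2}|\langle g(\cdot+u)g(\cdot+u')\rangle|\,du\,du'+O(L/n).$$

By the ergodic theorem the right side tends to the average of $|Eg(u)g(u')|$. By weak mixing, this average tends to zero as $L\to\infty$. Also $\bar z_b^{D_n}\to m_b$, and Lipschitz continuity in $b$ makes the convergence uniform on $\Theta$.

At the other extreme, let $d=1$ and $z(s)=\varphi(s/n)$ with $\varphi$ continuous. Then $z$ is itself structured. By Theorem 4, no exact intervals have finite limiting length at a Poisson process with interior $\beta$.

## Appendix A: Proof of Theorem 1

We may take $\eta<1$. Let $\lambda'$ be the intensity of $N'$. Using Fejér means on a square containing $D$, choose a positive periodic trigonometric polynomial $\varphi$ with $\int_D|\varphi e^{b'z}-\lambda'|<\eta$. The Poisson process with intensity $\varphi e^{b'z}$ is then within $\eta$ of $N'$ in total variation on $D$.

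Let $\mathcal V$ be a finite-dimensional, translation invariant space of real trigonometric polynomials with this period, containing $1$ and $\varphi$. Give it the $L^2$ norm over a period. Let $Q$ be the uniform distribution on a ball about $1$, small enough to contain only positive functions. Translations are isometries that fix $1$, so they preserve $Q$.

Consider the polynomials $h:\mathcal V\to\mathbb R$ of degree at most $k$, with the inner product of $L^2(Q)$. Let the polynomial $q_L$ represent the linear functional $h\mapsto h(\varphi/L)-h(0)$. Then $\int q_L\,dQ=0$, and $q_L\to0$ uniformly on the ball as $L\to\infty$. So for large $L$,

$$Q'=(1-\eta)\,\delta_{\varphi/L}+\{\eta-(1-\eta)q_L\}\,Q$$

is a probability measure, where $\delta_{\varphi/L}$ is a point mass. If $h(0)=0$, then $\int h\,dQ'=\eta\int h\,dQ$. Apply this to $h(\psi)=\psi(s_1)\cdots\psi(s_j)$ for $1\le j\le k$. It follows that the field $\Xi=L\psi$, with $\psi\sim Q'$, has translation invariant moments up to order $k$. This field is positive and bounded, and equals $\varphi$ with probability at least $1-\eta$.

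To obtain a finite range, attach independent copies of $\Xi$ to the points of a homogeneous Poisson process of germs. Let $\Lambda(s)$ be the value at $s$ of the copy attached to the nearest germ, if that germ is within distance $r$. Otherwise let $\Lambda(s)=1$. The field $\Lambda$ has dependence range at most $2r$.

Given the germs, the moments of $\Lambda$ are products of moments of $\Xi$. Since the germs are stationary, its moments up to order $k$ are translation invariant. Take the germ intensity small and then $r$ large, so that a single germ serves all of $D$ with probability at least $1-\eta$. The Cox process with intensity $\Lambda e^{b'z}$ then has the stated properties, with $3\eta$ in place of $\eta$. □

## Appendix B: Proof of Theorem 2

Take $b=\beta$ and suppress it from the notation. Let $E_*$ denote expectation given $Y$ and the shifts. Put $\nu=Y(D)$, counting multiplicities, and

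$$w_j(x)=(pf)(x-t_j),\qquad c_{jk}=\sum_{x\in Y\cap D}w_j(x)w_k(x)\{1/p(x)-1\}=E_*\hat c_{jk},$$

$$a_{jk}=|c_{jk}|+6RT\varepsilon^3\nu,\qquad v=(B+1)^{-2}\sum_{j,k}\big(e^{T^2a_{jk}}-1\big).$$

Let $\chi_j$ and $\chi$ be the characteristic functions of $G_j$ and $G$.

**Lemma 2.** *If $4RT\varepsilon\le1$, then $E_*|\hat\chi(\omega)-\chi(\omega)|^2\le(\omega/T)^2v$ for $0\le\omega\le T$.*

*Proof.* Put $g_j(x)=p(x-t_j)\{e^{i\omega f(x-t_j)}-1\}$, and let $I_x$ indicate that $x\in Y$ is retained. With products over $Y\cap D$, we have $\hat\chi_j=\prod(1+I_xg_j/p)$. Independence of the $I_x$ gives $E_*\hat\chi_j=\prod(1+g_j)=\chi_j$ and

$$E_*\hat\chi_j\overline{\hat\chi_k}-\chi_j\overline{\chi_k}=\chi_j\overline{\chi_k}\Big\{\prod(1+y_x)-1\Big\},\qquad y_x=\frac{g_j\overline{g_k}\,(1/p-1)}{(1+g_j)(1+\overline{g_k})}.$$

Let $\theta=\omega\varepsilon\le1/(4R)$. We have $|g_j|\le\theta$, $|g_j-i\omega w_j|\le\theta^2/2$ and $|1+g_j|\le1$. The denominator of $y_x$ is thus within $2\theta\le1/2$ of one, and $|y_x|\le2R\theta^2\le1/8$.

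We now make three replacements. Replacing $\log(1+y_x)$ by $y_x$ costs at most $|y_x|^2\le R\theta^3$. Replacing the denominator by one costs at most $4R\theta^3$. Replacing $g_j\overline{g_k}$ by $\omega^2w_jw_k$ costs at most $R\theta^3$. Hence

$$\Big|\sum\log(1+y_x)\Big|\le\omega^2|c_{jk}|+6R\theta^3\nu\le\omega^2a_{jk}.$$

Since $|\chi_j|\le1$, the covariance above is at most $e^{\omega^2a_{jk}}-1$ in modulus. By convexity this is at most $(\omega/T)^2(e^{T^2a_{jk}}-1)$. Averaging over $j$ and $k$ proves the lemma. □

*Proof of Theorem 2.* Let $\Omega$ have density $(1-\cos x)/(\pi x^2)$. Its characteristic function is $(1-|\omega|)_+$, and $P(\Omega>x)\le1/x$ for $x>0$. Let $H$ be the distribution function of the convolution of $G$ with the law of $\Omega/T$. By Fourier inversion, $H$ is given by (4) with $\chi$ in place of $\hat\chi$. The tail bound gives

$$G(-\infty,u]\le H(u+T^{-1/2})+T^{-1/2},\qquad G[u,\infty)\le1-H(u-T^{-1/2})+T^{-1/2}. \tag{13}$$

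Put $V_j=E_*S_j=\sum_{y\in Y_j}(pF)(y)$. Each of the following five statements fails with probability at most $\delta$.

(a) $\nu\le\hat\nu$. This is trivial if $\nu\le8R\ell$. Otherwise $N(D)$ is a sum of conditionally independent indicators with mean at least $\nu/R>8\ell$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\ell}$.

(b) $\|S_j-V_j\|\le R\varepsilon(\nu\ell)^{1/2}$ for all $j$. By Hoeffding's (1963) inequality, a sum of $\nu$ independent terms, each in an interval of length $a$, deviates from its mean by more than $a(\nu\ell)^{1/2}$ with probability at most $2e^{-2\ell}$. Take $a=R\varepsilon$ and a union over $d(B+1)$ sums.

(c) $|\hat c_{jk}-c_{jk}|\le R^2\varepsilon^2(\nu\ell)^{1/2}$ for all $j,k$. Use the same inequality with $a=R^2\varepsilon^2$ and $(B+1)^2$ sums.

(d) If $4RT\varepsilon\le1$, then $\sup_u|\hat H(u)-H(u)|\le\frac12(v/\delta)^{1/2}$. The supremum is at most $\pi^{-1}\int_0^T|\hat\chi-\chi|\,d\omega/\omega$. By Lemma 2 and Minkowski's inequality, its conditional second moment is at most $v/\pi^2$. Now apply Markov's inequality.

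(e) $\#\{j:\|V_j\|\ge\|V_0\|\}\ge\delta(B+1)$. This is the usual rank bound, since the $V_j$ are exchangeable by Lemma 1.

Suppose that all five hold. By (a), (b) and (e), $\beta$ passes the screening test. By (a) and (c), $v\le\hat v$. If $4RT\varepsilon\le1$, then (d) and (13) give

$$\hat P(\beta)\ge2\min\{G(-\infty,U],\,G[U,\infty)\}+5\delta.$$

So $\beta$ can fail calibration only if $U$ lies in

$$\mathcal A=\big\{u:2\min(G(-\infty,u],\,G[u,\infty))<\alpha-5\delta\big\}.$$

This set satisfies $G(\mathcal A)\le\alpha-5\delta$ and is a symmetric function of $Y_0,\dots,Y_B$. The conditional law of $U$ is $G_0$, and each $G_j$ is the same function of $Y_j$. Lemma 1 therefore gives

$$P(U\in\mathcal A)=E\,G_0(\mathcal A)=E\,G(\mathcal A)\le\alpha-5\delta.$$

Adding the five failure probabilities proves (2). □

## Appendix C: Proof of Theorem 3

We mostly drop the index $n$. The letters $c$ and $C$ denote positive constants, $E_t$ denotes expectation given the shifts, and "av" denotes an average over $j$ or over pairs $(j,k)$.

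Call a sequence *small* if it is $O_p(\gamma^c)$ for some $c>0$, and *moderate* if it is $O_p(\gamma^{-c})$ for all $c>0$. A small sequence times a moderate one is small. By (12), $1/n$ and $1/B$ are small, while $1/\delta$, $\ell$, $T$ and $\exp\{O_p(T^2)\}$ are moderate. By (9), $N(D)/n^2$ is bounded away from zero and infinity in probability.

**Step 0: The weights.** Let $g_b$ denote $f_b$ or a coordinate of $F_b$, and put $\psi_b=e^{b'z}g_b$. We claim the following, uniformly in $b$.

(i) $g_b$ and its derivatives in $b$ up to order $d+1$ are bounded by $C/n$.

(ii) $\int\psi_b=0$.

(iii) $E\{\int\psi_b(x-t_j+t_k)h(x)\,dx\}^2\le C\gamma\int h^2$ for $j\ne k$ and nonrandom $h\in L^2(\mathbb R^2)$.

(iv) $\int e^{b'z}f_b\,z=|D|^{1/2}e_1$.

By (7), $|D\setminus W|\le C\gamma|D|$. On a stratum $E$ we have $\|\bar z_b^W-\bar z_b^D\|\le C|E\setminus W|/|E|$. Hence $F_b$ is within $C\gamma^{1/2}$ in $L^2$ of $F_b^\circ=|D|^{-1/2}(z-\bar z_b^D)1_D$, and $A_b^W-A_b^D\to0$. The derivatives of $\bar z_b^W$ are cumulants of the bounded vector $z$, so (8) gives (i). Properties (ii) and (iv) follow from the definitions.

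It suffices to prove (iii) for the coordinates of $F_b$. Replacing $F_b$ by $F_b^\circ$ costs $C\gamma\int h^2$, by the Cauchy–Schwarz inequality. The Fourier transform of $e^{b'z}F_b^\circ$ is bounded by $\kappa|D|^{1/2}$, and $t_j-t_k$ has density at most $M^{-2}$. Plancherel's identity bounds the remaining term by $C\kappa^2|D|M^{-2}\int h^2\le C\gamma^2\int h^2$.

**Step 1: Linear statistics.** Let $L_j(b)=\sum_{x\in N}r_j(x)g_b(x-t_j)$. We write $U_j(b)$ for the case $g_b=f_b$, so that $U_0=U$. Let $Z_j$ be the largest of the suprema and Lipschitz constants on $\Theta$ of $L_j-E_tL_j$, over the $d+1$ choices of $g_b$. By (9) and (i), each derivative of $L_j-E_tL_j$ of order at most $d+1$ has bounded second moment. The Sobolev embedding $H^{d+1}(\Theta)\subset C^1(\Theta)$ then gives $EZ_j^2\le C$.

By (ii),

$$E_tL_j(b)=e^\mu\int\psi_b(x-t_j)\big\{e^{(\beta-b)'z(x)}-1\big\}dx=n(\beta-b)'\!\int\psi_b(x-t_j)h_b(x)\,dx, \tag{14}$$

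where $h_b=n^{-1}e^\mu1_D\,z\int_0^1e^{u(\beta-b)'z}du$ has bounded $L^2$ norm.

For $j\ge1$, the last integral in (14) has second moment at most $C\gamma$ by (iii), and it is $C$-Lipschitz in $b$. On using a grid of mesh $\eta$, its supremum over $\Theta$ has second moment at most $C(\eta^{-d}\gamma+\eta^2)$. Take $\eta=\gamma^{1/(d+2)}$. We obtain variables $X_j$ with $EX_j^2\le C\gamma^{2/(d+2)}$ such that, for $j\ge1$ and all $b$,

$$\|S_j(b)\|\le Z_j+nX_j\|b-\beta\|,\qquad|U_j(b)-U_j(\beta)|\le(nX_j+Z_j)\|b-\beta\|. \tag{15}$$

For $j=0$, (14) and (iv) give

$$U(b)=U(\beta)-e^\mu|D|^{1/2}(b_1-\beta_1)+O\big(n\|b-\beta\|^2+Z_0\|b-\beta\|\big). \tag{16}$$

Also $ES_0(b)=e^\mu|D|^{-1/2}\int_We^{\beta'z}(\bar z_\beta^W-\bar z_b^W)$. The Jacobian of $\bar z_b^W$ is the weighted covariance matrix of $z$ in the stratum, which is at least $c$ times its value at $\beta$. So (8) gives, for some $c_0>0$,

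$$(\beta-b)'ES_0(b)\ge cn\|b-\beta\|^2,\qquad\|S_0(b)\|\ge c_0n\|b-\beta\|-Z_0. \tag{17}$$

**Step 2: Screening.** The margin $\Delta=2R\varepsilon(\hat\nu\ell)^{1/2}$ is of exact order $\ell^{1/2}$ in probability. By Markov's inequality, the fraction of indices $j$ with $j=0$, $X_j>c_0/2$ or $Z_j>1/\delta$ is $o_p(\delta)$. With probability tending to one, therefore, every $b$ that passes (5) satisfies the inequality inside (5) for some index outside this exceptional set. By (15) and (17),

$$\tfrac12c_0n\|b-\beta\|\le Z_0+1/\delta+\Delta.$$

Thus, with probability tending to one, all passing values lie in

$$\mathcal B=\{b:n\|b-\beta\|\le\ell/\delta^2\}.$$

Conversely, fix $K$. On $n\|b-\beta\|\le K$ we have $\sup\|S_0(b)\|=O_p(1)$, while $\Delta\to\infty$. So all such $b$ pass, with probability tending to one.

**Step 3: The correction is negligible.** Take $w_j$ as in Appendix B, at $b=\beta$, and let $\Gamma_{jk}=\int w_jw_k$. By (iii) and $B\ge1/\gamma$, we have $E\operatorname{av}\Gamma_{jk}^2\le C\gamma$.

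If a symmetric matrix $\Sigma$ satisfies $0\preceq\Sigma\preceq C\Gamma$, then $\operatorname{tr}\Sigma^2\le C^2\operatorname{tr}\Gamma^2$, so $\operatorname{av}|\Sigma_{jk}|$ is small. This applies to the matrix $E_t\hat c_{jk}(\beta)=\int\lambda(1-p_\beta)p_\beta^{-2}w_jw_k$. By (9), it also applies to

$$\sigma_{jk}=\operatorname{Cov}_t\{U_j(\beta),U_k(\beta)\}.$$

By (9), $\hat c_{jk}(\beta)$ has conditional variance $O(n^{-2})$. Moreover, $\hat c_{jk}(b)$ and its Lipschitz constant in $b$ are bounded by $CN(D)/n^2$. Therefore $\operatorname{av}\sup_{\mathcal B}\hat a_{jk}$ is small, and $\max_{j,k}\sup_{\mathcal B}\hat a_{jk}=O_p(1)$. The inequality $e^x-1\le xe^x$ now shows that

$$\sup_{b\in\mathcal B}\hat v(b)/\delta\ \text{ is small}. \tag{18}$$

**Step 4: The reference distribution.** Expanding the logarithm of each factor in (3) gives, uniformly in $j$, $b$ and $0\le\omega\le T$,

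$$\hat\chi_j(\omega)=\exp\Big\{i\omega U_j(b)-\tfrac12\omega^2s_j(b)+O\big(\omega^3N(D)/n^3\big)\Big\}, \tag{19}$$

where $s_j(b)=\sum_{x\in N}r_j(x)\{1-r_j(x)\}f_b(x-t_j)^2$. Both $|s_j|$ and its Lipschitz constant are at most $CN(D)/n^2$.

For $b\in\mathcal B$, the values of $\hat\chi_j(\omega)$ at $b$ and at $\beta$ therefore differ by at most

$$\omega\,e^{O_p(T^2)}\big\{|U_j(b)-U_j(\beta)|+\text{small}\big\},$$

where the stochastic bounds are uniform in $j$, $b$ and $\omega$. Average over $j$, using (15) for $j\ge1$. The term $j=0$ is $\omega$ times a moderate quantity by (16), and has the small weight $1/(B+1)$. Substituting in (4) gives

$$\sup_{b\in\mathcal B}\sup_u|\hat H_b(u)-\hat H_\beta(u)|\xrightarrow{p}0. \tag{20}$$

Now take $b=\beta$ and put $\sigma^2=\sigma_{00}$. Let $U^\circ$ be the version of $U$ with $W$ replaced by $D$. By Step 0 and (9), $U(\beta)-U^\circ(\beta)\to0$ in $L^2$. So $\sigma=e^\mu\tau_n+o(1)$, which is bounded away from zero and infinity.

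The process $Y$ has constant intensity $\rho=\lambda/p_\beta$. Given the shifts, $E_*U_j=\sum_{x\in Y}w_j(x)$ has a law that does not depend on $j$. Decomposing the variance of $U_j$ given $Y$ therefore yields

$$\sigma^2-\sigma_{jj}=\rho\int w_0^2/p_\beta-\rho\int w_j^2/p_\beta=E_ts_j. \tag{21}$$

This is the counterpart of the variance identity on which the method of Guan and Loh rests.

Fix $\omega>0$. The conditional variance of $s_j$ is $O(n^{-2})$. By (19) and (21),

$$\hat\chi(\omega)=\operatorname{av}\,e^{-\omega^2(\sigma^2-\sigma_{jj})/2}\,e^{i\omega U_j}+o_p(1).$$

Condition (10) holds for all sequences $g_n$, so it holds uniformly over functions bounded by $C/n$. Since $E_tU_j=0$, we get $E_te^{i\omega U_j}=e^{-\omega^2\sigma_{jj}/2}+o(1)$. Applying (10) to $U_j-U_k$ shows that the conditional covariance of $e^{i\omega U_j}$ and $e^{i\omega U_k}$ is $O(|\sigma_{jk}|)+o(1)$. Both statements are uniform in the indices and the shifts. By Step 3, it follows that $\hat\chi(\omega)-e^{-\omega^2\sigma^2/2}\to0$ in probability.

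Statements (a), (c) and (d) of Appendix B hold with probability tending to one. With Lemma 2 and (18), they give $\hat\chi(\omega)-\chi(\omega)\to0$ and $\sup_u|\hat H_\beta(u)-H(u)|\to0$ in probability.

Since $|\chi|\le1$, the ratio $E|\chi(\omega)-e^{-\omega^2\sigma^2/2}|/\omega$ tends to zero for each $\omega>0$. This ratio is also uniformly bounded, because $E\int|u|\,dG(u)=E|U|\le\sigma$. Apply Esseen's smoothing inequality with a fixed cutoff, and then let the cutoff grow. We find that $\sup_u|G(-\infty,u]-\Phi(u/\sigma)|\to0$ in probability. As $T\to\infty$, the same is true of $H$. Together with (18) and (20), this proves

$$\sup_{b\in\mathcal B}\big|\hat P(b)-2\{1-\Phi(|U(b)|/\sigma)\}\big|\xrightarrow{p}0. \tag{22}$$

**Step 5: The endpoints.** For large $n$ we have $4RT\varepsilon\le1$. Fix $\eta\in(0,\zeta)$ and $K$. By Step 2 and (22), the following hold with probability tending to one:

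- every $b$ passing both tests lies in $\mathcal B$ and has $|U(b)|\le(\zeta+\eta)\sigma$;
- every $b$ with $n\|b-\beta\|\le K$ and $|U(b)|\le(\zeta-\eta)\sigma$ passes both tests.

The remainder in (16) is small on $\mathcal B$, and $U(\beta)=O_p(1)$. Hence the endpoints of $\hat I$ are

$$\beta_1+e^{-\mu}|D|^{-1/2}\{U(\beta)\pm\zeta\sigma+o_p(1)\}.$$

**Step 6: The estimator.** Relations (16) and (17) did not use (iii), and they hold with $W$ replaced by $D$. The first part of (17), the bound on $Z_0$ and concavity of the profile likelihood give $n\|\hat\beta-\beta\|=O_p(1)$. So $U^\circ(\hat\beta)=0$ with probability tending to one. Then (16) gives

$$|D|^{1/2}(\hat\beta_1-\beta_1)=e^{-\mu}U^\circ(\beta)+o_p(1)=e^{-\mu}U(\beta)+o_p(1).$$

Since $\sigma=e^\mu\tau_n+o(1)$, the theorem follows. □

## Appendix D: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* By approximation, we may take $g_n$ to be a trigonometric polynomial with $K$ frequencies $\xi_k$ and bounded coefficients. Let $x_n(s)\in\mathbb R^{d+2K}$ consist of $z(s)$ followed by the functions $\cos(\xi_k's)$ and $\sin(\xi_k's)$. Put

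$$J_n=\langle\lambda x_nx_n'\rangle,\qquad\Psi_n=|D_n|^{-1/2}\Big\{N(x_n)-\int_{D_n}\lambda x_n\Big\}.$$

Pass to a subsequence that attains the limit inferior and on which $J_n\to J$.

Let $P_\theta$ be the Poisson law with intensity $\lambda\exp(\theta'x_n/|D_n|^{1/2})$. Then

$$dP_\theta/dP_0=\exp\{\theta'\Psi_n-\theta'J\theta/2+o(1)\},$$

with a nonrandom remainder that is uniform for bounded $\theta$. Under $P_0$, $\Psi_n$ converges in law to $N(0,J)$. So $P_\theta$ is contiguous to $P_0$.

Give $\theta$ the prior $\Pi=N(0,L^2I)$, and let $h$ be its first $d$ coordinates. The other coordinates contribute a stationary Gaussian field to the log intensity. Given $h$, the process is therefore an LGCP in $\mathcal M(\beta+h/|D_n|^{1/2})$. By exactness, the interval covers $\beta_1+\theta_1/|D_n|^{1/2}$ with joint probability at least $1-\alpha-o(1)$. By contiguity, its length is at most $c/|D_n|^{1/2}$ with joint probability tending to one, and $\Psi_n$ is tight under the joint law.

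Let $m(y)=\int e^{\theta'y-\theta'J\theta/2}\,\Pi(d\theta)$. The normalized integrand is a Gaussian law in which $\theta_1$ has variance $s^2=\{(J+L^{-2}I)^{-1}\}_{11}$. Under this law, $\theta_1$ lies in any given interval of length $c$ with probability at most $2\Phi(c/2s)-1$.

Given $\eta>0$, restrict to $\|\theta\|\le r$ and $\|\Psi_n\|\le r$ with $r$ large. For large $n$ we obtain

$$1-\alpha-\eta\le\{1+o(1)\}\{2\Phi(c/2s)-1\}\,E_0\big[m(\Psi_n)1\{\|\Psi_n\|\le r\}\big].$$

The function $m$ is continuous and has mean one under $N(0,J)$, so the last expectation has limit superior at most one. Hence $c\ge2\zeta s$. Finally,

$$s^{-2}=\min_{\theta_1=1}\big(\theta'J\theta+\theta'\theta/L^2\big)\le\lim_n\langle\lambda(a_n'z-g_n)^2\rangle+C/L^2.$$

Letting $L\to\infty$ completes the proof. The argument applies equally along any subsequence. □

*Proof of Corollary 1.* Poisson processes satisfy (9) and (10), and have $\tau_n^2=e^{-\mu}(A^{-1})_{11}$ with $A=A_\beta^{D_n}$. Sufficiency thus follows from Theorems 2 and 3. For necessity, note that

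$$y_n:=\frac{e_1'A^{-1}(z-\bar z_\beta^{D_n})}{(A^{-1})_{11}}\quad\text{satisfies}\quad\langle\lambda y_n^2\rangle=\tau_n^{-2}. \tag{23}$$

Suppose that (11) fails. The integral in (11) is uniformly Lipschitz in $b$ after normalization. So, along a subsequence and at suitable frequencies $\xi_n$, it stays away from zero at a fixed interior $\beta$. Multiply it by $A^{-1}$, pass to a further subsequence and relabel the coordinates. We may then assume that $\tau_n\to\tau$ and that $\langle\lambda y_n\cos(\xi_n's+\phi_n)\rangle\ge c_1>0$ for suitable phases $\phi_n$.

Subtracting a small fixed multiple of this cosine from $y_n$ lowers $\langle\lambda y_n^2\rangle$ by at least a fixed amount. The resulting function has the form $a_n'z-g_n$ with $g_n$ structured. Theorem 4 then excludes limiting length at most $c$ for some $c>2\zeta\tau$. □

## Appendix E: Proof of Theorem 5

We construct successively finer partitions $\mathcal P_n^k$, starting from $\mathcal P_n^0=\{D_n\}$. Write $m_b^k$ and $\kappa_n^k$ for $\bar z_b^{D_n}$ and $\kappa_n$ under $\mathcal P_n^k$. With $|\cdot|$ the Euclidean norm, put

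$$\mathcal E_n^k(b)=\langle e^{b'z}|z-m_b^k|^2\rangle.$$

These functions of $b$ are uniformly bounded and uniformly Lipschitz. Since $m_b^k$ is an orthogonal projection of $z$ under the weight $e^{b'z}$,

$$\mathcal E_n^k(b)-\mathcal E_n^l(b)=\langle e^{b'z}|m_b^l-m_b^k|^2\rangle,\qquad l\ge k. \tag{24}$$

Given $\mathcal P_n^k$, choose $b_n$ and $\xi_n$ that attain at least half of $\kappa_n^k$. Pass to a subsequence on which the law of $\xi_n's$ modulo $2\pi$ converges, where $s$ is uniform on $D_n$. Cut the circle into finitely many arcs of length at most $1/(k+1)$, with endpoints that are not atoms of the limit law. Let $\mathcal P_n^{k+1}$ refine $\mathcal P_n^k$ according to the arc containing $\xi_n's$.

The indicator of an arc can be approximated by trigonometric polynomials in $L^2$ of the limit law. So its composition with $\xi_n's$ is structured. A product of two structured indicators is structured: approximate the first, and then approximate the second to an accuracy that is small relative to the supremum of the first approximant. By induction, the indicators of the cells of $\mathcal P_n^k$ are structured. For fixed $k$ their number is bounded, so $m_b^k$ is structured.

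The function $e^{i\xi_n's}$ is within $1/(k+1)$ of a function of modulus one that is constant on the cells of $\mathcal P_n^{k+1}$. That function is orthogonal to $e^{b'z}(z-m_b^{k+1})$. By (24) and the Cauchy–Schwarz inequality,

$$\kappa_n^k\le\frac C{k+1}+C\sup_b\{\mathcal E_n^k(b)-\mathcal E_n^{k+1}(b)\}^{1/2}. \tag{25}$$

By the Arzelà–Ascoli theorem, there is a diagonal subsequence on which $\mathcal E_n^k\to\mathcal E^k$ uniformly for each $k$. The limits decrease uniformly to some $\mathcal E^\infty$. Let $k_n\to\infty$ so slowly that $\mathcal E_n^{k_n}$ and $\mathcal E_n^{k_n+1}$ are defined and both tend uniformly to $\mathcal E^\infty$. We use the partitions $\mathcal P_n^{k_n}$.

Then (25) gives (11). By (24),

$$\limsup_n\langle|m_b^{k_n}-m_b^k|^2\rangle\le C\{\mathcal E^k(b)-\mathcal E^\infty(b)\},$$

which tends to zero as $k\to\infty$. So $m_b^{k_n}$ is structured, which proves the first assertion.

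Under (8), the function $y_n$ in (23), formed with these partitions, has the form $a_n'z-g_n$ required in Theorem 4. That theorem gives the lower bound $2\zeta\limsup\tau_n$. Theorems 2 and 3 give the matching upper bound. □
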